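\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\w}{{\bf w}}
\newcommand{\wo}{{\bf w}_{opt}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\uu}{{\bf u}}
\newcommand{\pp}{{\bf p}}
\newcommand{\rr}{{\bf r}}
\newcommand{\G}{{\bf G}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Zero Attracting Proportionate Algorithm and Its Convergence to the Support-Aware LMS Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportionate gains and zero attractors are meant to make an adaptive filter of length $L$ behave as if it knew which $k$ taps are active. We give a modification of the zero attracting PNLMS algorithm that provably does so on a tapped delay line, with no independence assumption. It costs $O(L)$ operations per sample and uses an upper bound on $k$. For small step sizes and any input that excites all sufficiently sparse directions, we bound its distance from the LMS filter that knows the support, from any initial state. For sub-Gaussian linear inputs with spectrum bounded away from zero, this gives a noise-free time constant $O(k\log^5L)$, with high probability over any polynomial horizon. In independent sub-Gaussian noise, if the gain floor is zero and the active taps exceed a threshold set by the noise level, the distance between the two filters decays exponentially, with time constant $O(k\log^7L)$. With a reset safeguard, the bias is then negligible and the mean square deviation obeys the $k$-tap LMS bound at all later times. For binary inputs, we also prove worst-case transients of order $\sqrt L$ or $L$ for three broad classes of existing algorithms.
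\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{cho} paths in telephone networks, multipath radio channels and underwater acoustic channels have long impulse responses in which few taps are active. If the positions of the $k$ active taps among the $L$ taps were known, one would run the LMS algorithm on them alone. The speed and the steady state error of this \emph{support-aware} filter are governed by $k$ instead of $L$, and sparse adaptive filters try to approach it. The proportionate normalized LMS (PNLMS) algorithm \cite{Dutt} gives larger steps to larger taps. It starts fast and then slows down, which motivated variants such as IPNLMS \cite{IPNLMS} and MPNLMS \cite{Deng}. Zero attracting algorithms \cite{Chen} pull the weights toward zero instead. Das and Chakraborty \cite{DC} combined the two mechanisms in the ZA-PNLMS algorithm, in order to remove the slow phase and lower the steady state error. Such combinations continue to be proposed \cite{Salman}.

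The analysis in \cite{DC} concerns the mean of the weights. It assumes that the weights are independent of the regressor, neglects the change of the gain matrix in one step, and uses the angular discretization of \cite{Slock}. It predicts a bias and does not show that the slow phase disappears. The independence assumption is a serious obstacle to showing this. Regressors less than $L$ samples apart share input samples, so a filter that converges in far fewer than $L$ samples sees only dependent regressors. The classical theory for dependent regressors \cite{AJ,GL} requires excitation of all $L$ directions, which takes at least $L$ samples.

Several related results are known. Multistage stochastic gradient methods attain sparse rates for independent regressors \cite{ANW,JKT}. Mirror descent bounds the cumulative output error for arbitrary bounded regressors \cite{KWH}, and has recently been used in adaptive control \cite{BM}. Detection of active taps followed by LMS adaptation was studied in \cite{Homer}, and a greedy filter of linear cost with a steady state bound was given in \cite{Mile}. Closest to our rate is block processing. If the weights are frozen over each block, iterative hard thresholding \cite{BD,JTK} and the restricted isometry theorem of \cite{KMR} give geometric convergence with blocks of $k\operatorname{polylog}L$ samples. That argument does not cover weights that change at every sample in response to the same data.

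In this paper, we construct a sample-by-sample zero attracting proportionate filter and compare it with the support-aware LMS filter along each trajectory. Theorem 1 is deterministic and requires excitation of sparse directions only. Theorem 2 applies it to a delay line with colored random input. The time constant is $k\operatorname{polylog}L$ throughout the transient. If the active taps stand above the noise threshold, the two filters merge exponentially fast, although each keeps fluctuating with the noise. To our knowledge, neither property had been proved for a sample-by-sample filter of linear cost on a delay line. Our filter is not the literal recursion of \cite{DC}, and Theorem 3 shows that some modification is necessary. The results are theoretical, and we have not optimized constants or powers of logarithms.

\section{Proposed Algorithm}
Let $\x(n)=[x(n),\ldots,x(n-L+1)]^T$, $d(n)=\wo^T\x(n)+v(n)$ and $e(n)=d(n)-\w^T(n)\x(n)$. A vector is $k$-sparse if it has at most $k$ nonzero entries, where $k\ge1$. The ZA-PNLMS update \cite{DC} is
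\begin{equation}\label{za}
\w(n+1)=\w(n)+\frac{\mu\G(n)\x(n)e(n)}{\x^T(n)\G(n)\x(n)+\delta_P}-\rho\sgn(\w(n)),
\end{equation}
where $\G(n)$ is diagonal, has unit trace, and has entries roughly proportional to $|w_i(n)|$. Its attractor is derived from an $l_1$ penalty on $\G^{-1}\w$.

We make two changes. First, the penalized vector $\uu=\G^{-1}\w$ becomes the state of the filter. Second, the gains saturate at a level that is read from the small entries of $\uu$, so that this level falls with the error.

The parameters are a step size $\mu>0$, an attractor strength $\rho>0$, an integer $K\le L/6$, a gain floor $\rho_g\in[0,1/L]$ and a noise threshold $\lambda_0\ge0$. Let $|\uu|_{(j)}$ be the $j$-th largest magnitude in $\uu$. The proposed algorithm is
\begin{align}
\lambda(n)&=\max\Big\{\lambda_0,\ \frac1K\sum_{j=K+1}^{2K}|\uu(n)|_{(j)}\Big\},\label{lam}\\
g_i(n)&=\max\Big\{\rho_g,\ \min\Big\{1,\ 2-\frac{2\lambda(n)}{|u_i(n)|}\Big\}\Big\},\qquad w_i(n)=g_i(n)u_i(n),\label{gain}\\
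\uu(n+1)&=\uu(n)+\mu\x(n)e(n)-\rho\,[\uu(n)-\w(n)],\label{upd}
\end{align}
with $g_i(n)=\rho_g$ if $u_i(n)=0$. With linear-time selection in (\ref{lam}), it takes $O(L)$ operations per sample and $O(L)$ memory.

For $w_i\neq0$, the gain in (\ref{gain}) equals $2|w_i|/(|w_i|+2\lambda)$, clipped to $[\rho_g,1]$. This is a proportionate rule with saturation. For $\rho_g>0$, multiplying (\ref{upd}) by $\G(n)=\operatorname{diag}(g_i(n))$ gives
\begin{equation}\label{wform}
\w(n+1)=\G(n+1)\G^{-1}(n)\big[\w(n)+\mu\G(n)\x(n)e(n)-\rho({\bf I}-\G(n))\w(n)\big].
\end{equation}
The bracket contains a proportionate step and a reweighted zero attractor that vanishes on large taps. Since $\operatorname{Tr}\G(n)\le2K+1$, we use a fixed step size in place of the normalization. The factor $\G(n+1)\G^{-1}(n)$ carries the transformed weights unchanged through a change of gain. The analysis in \cite{DC} uses a similar step, for $\G^{-1/2}\w$, as an approximation. Here it is part of the algorithm, and it is not negligible for small taps.

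The ingredients of (\ref{lam})--(\ref{upd}) have precedents. The recursion is a one-row-at-a-time version of the locally competitive algorithm \cite{LCA}, whose batch form was analyzed under restricted isometry in \cite{BRR}. With $\rho=0$ and a fixed threshold, it resembles the online linearized Bregman iteration \cite{Hu}. For $\rho_g=0$, (\ref{gain}) is firm shrinkage \cite{GB}. The use of such unbiased shrinkage to match a support-aware estimator goes back to \cite{FL}.

\section{Convergence Analysis of the Proposed Algorithm}
We first write the support-aware filter in the form (\ref{upd}), so that the two filters can be subtracted. A dyadic decomposition then takes the place of the independence assumption. Below, $\|\cdot\|$ is the Euclidean norm, and
\[
\|\z\|_*=\Big(\sum_{j=1}^{3K}|\z|_{(j)}^2\Big)^{1/2}=\max\{{\bf a}^T\z:\ \|{\bf a}\|\le1,\ {\bf a}\text{ is $3K$-sparse}\}.
\]
Until Section III-D, $C$ denotes an absolute constant that may change from line to line.

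\subsection{A Transform Domain Model of the Support-Aware Filter}
Fix a set $S$ of at most $k$ taps. Let $\x_S(n)$ be $\x(n)$ with its entries outside $S$ set to zero. We drive the LMS filter on $S$ by $d(n)-b(n)$, where $b(n)$ is any disturbance that we choose to hide from it. Thus
\[
e_S(n)=d(n)-b(n)-\w_S^T(n)\x(n),\qquad \w_S(n+1)=\w_S(n)+\mu\x_S(n)e_S(n),
\]
with $\w_S(0)$ supported on $S$. The running correlation of its error with the other taps is
\[
\pp(n+1)=(1-\rho)\pp(n)+\mu[\x(n)-\x_S(n)]e_S(n),\qquad\pp(0)={\bf 0}.
\]
Then $\uu_S=\w_S+\pp$ satisfies (\ref{upd}) with $(\w_S,e_S)$ in place of $(\w,e)$.

Let $f_\lambda(t)=\sgn(t)\min\{|t|,2(|t|-\lambda)_+\}$. This function is $2$-Lipschitz in $t$ and in $\lambda$. It vanishes for $|t|\le\lambda$ and equals $t$ for $|t|\ge2\lambda$. Also, $|f_\lambda(t)|\le|t|$ and $|f_\lambda(t)-t|\le\lambda$. Applying it entrywise, define
\[
\z=\uu-\uu_S,\qquad \y=f_\lambda(\uu)-\w_S,\qquad \rr=\w-f_\lambda(\uu),\qquad\varepsilon=e_S-e .
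\]
By (\ref{gain}), $\|\rr\|_\infty\le\rho_g\lambda$. Subtracting the two recursions gives
\begin{align}
\z(n+1)&=(1-\rho)\z(n)+\rho[\y(n)+\rr(n)]-\mu\x(n)\varepsilon(n),\label{zrec}\\
\varepsilon(n)&=\x^T(n)[\y(n)+\rr(n)]-b(n).\label{eps}
\end{align}
The taps that are not yet classified correctly form the set
\[
U=\{i\in S:|u_i|<2\lambda\}\cup\{i\notin S:|u_i|>\lambda\}.
\]
Fewer than $2K$ entries of $\uu$ exceed $\lambda$ in magnitude. Hence, for $k\le K$, the vector $\y$ is $3K$-sparse and $|U|\le3K$. As in \cite{JTK}, taking $K$ much larger than $k$ makes the thresholding almost non-expansive.

\begin{lemma}
Let $A\ge4$ and $K\ge A^2k$.

(a) Suppose that, at some instant, $\|\pp\|_\infty\le\lambda_0/A+\zeta'$ with $\zeta'\ge0$, and at most $k_0$ taps $i\in S$ have $|w_{S,i}|<A\lambda_0$. Put $Z=\|\z\|_*+\sqrt{3K}\,\zeta'$. Then
\begin{equation}\label{static}
\lambda\le\lambda_0+\frac{2Z}{\sqrt K},\qquad
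\lambda_0\sqrt{|U|}\le4Z+\lambda_0\sqrt{k_0},\qquad
\|\y\|\le\Big(1+\frac4A\Big)Z+\lambda_0\sqrt{k_0}.
\end{equation}

(b) Let $\Delta$ denote the difference between two instants, with sets $U$ and $U'$. Then
\begin{equation}\label{lip}
\|\Delta\y\|\le C\|\Delta\z\|_*+C\sqrt{|U|+|U'|}\,\|\Delta\uu_S\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
(a) Clip the entries of $\pp$ at $\lambda_0/A$ and add the excess to $\z$. This gives $\uu=\w_S+\pp'+\z'$, where $\pp'$ vanishes on $S$, $\|\pp'\|_\infty\le\lambda_0/A$ and $\|\z'\|_*\le Z$. If $i\notin S$ and $|u_i|\ge\lambda$, then
\begin{equation}\label{off}
|z_i'|\ge(1-1/A)|u_i|\ge3\lambda/4 .
\end{equation}
Therefore $|y_i|\le(1+2/A)|z'_i|$ for all $i\notin S$. For $i\in S$, we have $|y_i|\le|z_i'|+\lambda\,1_{\{i\in U\}}$.

Suppose that $\lambda>\lambda_0$. Then $\lambda\le|\uu|_{(K+1)}$, so (\ref{off}) holds for at least $K+1-k\ge K/2$ taps. This gives $\lambda\le2Z/\sqrt K$. Consequently $\lambda_0\sqrt{|U|}\le4Z$ and $\lambda\sqrt k\le2Z/A$, and (\ref{static}) follows.

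Suppose that $\lambda=\lambda_0$. Apart from at most $k_0$ exceptions, each $i\in S\cap U$ has $|z_i'|\ge(A-2)\lambda_0$, and so $|y_i|\le(1+2/A)|z_i'|$. By this and (\ref{off}), all but $k_0$ taps of $U$ have $|z_i'|\ge3\lambda_0/4$. Again (\ref{static}) follows.

(b) The sum in (\ref{lam}) is the difference of two norms of $\uu$, namely the sums of its $2K$ and its $K$ largest magnitudes. These norms are at most $\sqrt{2K}\|\cdot\|_*$ and $\sqrt K\|\cdot\|_*$. Each order statistic is also $1$-Lipschitz for $\|\cdot\|_\infty$. Changing first $\z$ and then $\uu_S$, we get
\[
|\Delta\lambda|\le3\|\Delta\z\|_*/\sqrt K+\|\Delta\uu_S\|_\infty .
\]
Now $y_i=z_i1_{\{i\in S\}}+q_i$, where $q_i=f_\lambda(u_i)-u_i1_{\{i\in S\}}$ vanishes outside $U$. Thus $\Delta q_i=0$ outside $U\cup U'$, and $|\Delta q_i|\le3|\Delta u_i|+2|\Delta\lambda|$ on this set. Since the set has at most $6K$ elements, (\ref{lip}) follows.
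\end{proof}

\subsection{Dyadic Decomposition of a Time Varying Sparse Vector}
Fix a horizon $N$, possibly infinite. A \emph{window} is an interval $I=[n_0,n_0+m)\subset[0,N)$ of $m$ samples. We write $\rms_I(a)=(m^{-1}\sum_{n\in I}a(n)^2)^{1/2}$. We call the input \emph{sparsely exciting}, with parameters $(K,m,\alpha,\beta)$ and $0<\alpha\le\beta$, if
\begin{equation}\label{pe}
\alpha\|{\bf a}\|^2\le\frac1m\sum_{n\in I}(\x^T(n){\bf a})^2\le\beta\|{\bf a}\|^2
\end{equation}
for every window $I$ and every $6K$-sparse ${\bf a}$. Put $\kappa=\beta/\alpha$. Unlike persistent excitation, (\ref{pe}) can hold with $m\ll L$. Every algorithm needs a condition of this kind, since two $k$-sparse systems whose difference is orthogonal to the regressors produce the same data. By duality, (\ref{pe}) implies
\begin{equation}\label{dual}
\Big\|\sum_{n\in J}\x(n)a(n)\Big\|_*\le\sqrt{\beta m}\,\Big(\sum_{n\in J}a(n)^2\Big)^{1/2},\qquad J\subset I .
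\end{equation}

Condition (\ref{pe}) concerns a fixed vector, whereas $\y(n)$ and its support move with the data. We handle this by the Rademacher--Menshov decomposition. A similar logarithmic loss appears for linear Kaczmarz iterations in \cite{OZ}.

For $0\le l\le\log_2m$, let $\mathcal D_l$ consist of the intervals $[n_0+j2^l,n_0+(j+1)2^l)$ contained in $I$. For $J=[n',n'')$, put $\Delta_J\y=\y(n'')-\y(n')$, and define
\[
V_I(\y)=\sum_l\Big(\sum_{J\in\mathcal D_l}\|\Delta_J\y\|^2\Big)^{1/2}.
\]
Define $V_I^\infty$ in the same way, with $\|\cdot\|_\infty$ in place of $\|\cdot\|$.

\begin{lemma}
Under (\ref{pe}), every sequence of $3K$-sparse vectors $\y(n)$ satisfies
\[
\max_{n\in I}\|\y(n)-\y(n_0)\|\le V_I(\y),\qquad
\rms_I\big(\x^T(n)[\y(n)-\y(n_0)]\big)\le\sqrt\beta\,V_I(\y).
\]
\end{lemma}
\begin{proof}
The binary expansion of $n-n_0$ splits $[n_0,n)$ into at most one interval $J_l(n)\in\mathcal D_l$ for each $l$. Hence $\y(n)-\y(n_0)=\sum_l\Delta_{J_l(n)}\y$, with absent terms taken as zero. This gives the first bound. Each $\Delta_J\y$ is $6K$-sparse, so
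\[
\sum_{n\in I}\big(\x^T(n)\Delta_{J_l(n)}\y\big)^2\le\sum_{J\in\mathcal D_l}\sum_{n\in I}\big(\x^T(n)\Delta_J\y\big)^2\le\beta m\sum_{J\in\mathcal D_l}\|\Delta_J\y\|^2 .
\]
The triangle inequality over $l$ gives the second bound.
\end{proof}

\subsection{Convergence to the Support-Aware Filter}
Given $A$, we define four numbers that do not depend on the trajectory of the proposed filter. Let $k_0$ be the largest number of taps $i\in S$ with $|w_{S,i}(n)|<A\lambda_0$ at any one time $n\le N$. Let
\[
\zeta=\max\Big\{\sup_{n\le N}\|\pp(n)\|_\infty,\ \sup_IV_I^\infty(\uu_S)\Big\},\qquad \bar b=\sup_I\rms_I(b),
\]
\begin{equation}\label{defect}
D=\lambda_0\big(\sqrt{k_0}+\rho_gL\big)+\sqrt K\,(\zeta-\lambda_0/A)_++\bar b/\sqrt\beta .
\end{equation}
For $\rho_g=0$ and $b=0$, we have $D=0$ whenever $\lambda_0$ separates the weights of the support-aware filter from its fluctuations, by a factor $A$ on each side.

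\begin{theorem}
There is an absolute constant $C_0\ge4$ such that the following holds with $A=C_0\kappa$. Let the input satisfy (\ref{pe}), and let
\begin{equation}\label{cond}
K\ge A^2k,\qquad \rho=\mu\beta\le\frac1{A\,m\log_2(2m)} .
\end{equation}
Let $d$, $b$, $\w_S(0)$ and the set $S$, with $|S|\le k$, be arbitrary. Then, for $0\le n_1\le n\le N-m$ and any value of $\uu(n_1)$,
\begin{equation}\label{main}
\|\z(n)\|_*+\|\w(n)-\w_S(n)\|+\frac{\rms_{[n,n+m)}(e-e_S)}{\sqrt\beta}
\le C\,e^{-\mu\alpha(n-n_1)/2}\|\z(n_1)\|_*+C\kappa D .
\end{equation}
\end{theorem}
\begin{proof}
No constant $C$ in this proof depends on $C_0$. Fix a window $I=[n_0,n_0+m)$, and put
\[
P=D+\max_{n_0\le n\le n_0+m}\|\z(n)\|_*,\qquad Q=\rms_I(\varepsilon)/\sqrt\beta .
\]
Apply Lemma 1(a) with $\zeta'=(\zeta-\lambda_0/A)_+$, so that $Z\le2P$. We have $\zeta\le\lambda_0/A+\zeta'$, $\rho_gL\le1$ and $\sqrt K\ge A$. Hence, for $n_0\le n\le n_0+m$,
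\begin{equation}\label{three}
\|\y(n)\|\le CP,\qquad \zeta\sqrt{|U(n)|}\le C\Big(\frac PA+D\Big),\qquad L\|\rr(n)\|_\infty\le\frac{4P}A+D .
\end{equation}
Applying (\ref{pe}) to the coordinate vectors gives $\sum_{n\in I}\|\x(n)\|^2\le L\beta m$. Therefore
\begin{equation}\label{floor}
\max_{n\in I}\|\rr(n)\|+\rms_I(\x^T\rr)/\sqrt\beta\le C(P/A+D).
\end{equation}

We first bound the motion inside the window. By (\ref{zrec}) and (\ref{dual}), every interval $J\subset I$ satisfies
\begin{equation}\label{inc}
\|\Delta_J\z\|_*\le C\rho|J|P+\mu\sqrt{\beta m}\,\Big(\sum_{n\in J}\varepsilon(n)^2\Big)^{1/2}.
\end{equation}
The intervals of $\mathcal D_l$ are disjoint and $\mu\beta=\rho$, so $(\sum_{J\in\mathcal D_l}\|\Delta_J\z\|_*^2)^{1/2}\le C\rho m(P+Q)$. There are at most $\log_2(2m)$ levels. Lemma 1(b), (\ref{cond}) and (\ref{three}) then give
\begin{equation}\label{var}
V_I(\y)\le C\rho m\log_2(2m)(P+Q)+C\zeta\max_n\sqrt{|U(n)|}\le C\Big(\frac{P+Q}A+D\Big).
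\end{equation}
Write $\varepsilon(n)=\x^T(n)\y(n_0)+\varepsilon'(n)$. By (\ref{eps}), Lemma 2, (\ref{floor}) and (\ref{var}),
\[
\rms_I(\varepsilon')/\sqrt\beta\le C\big((P+Q)/A+D\big).
\]
Since $\rms_I(\x^T\y(n_0))\le C\sqrt\beta P$, it follows that $Q\le CP+CQ/A$. For large $C_0$, this yields $Q\le CP$. Substituting back, and using (\ref{inc}) with $J=[n_0,n)$, we obtain
\begin{equation}\label{small}
\max_{n_0\le n\le n_0+m}\|\z(n)-\z(n_0)\|_*\le\frac{CP}A,\qquad V_I(\y)+\frac{\rms_I(\varepsilon')}{\sqrt\beta}\le C\Big(\frac PA+D\Big).
\end{equation}
For large $C_0$, the first inequality implies
\begin{equation}\label{P}
P\le2(\|\z(n_0)\|_*+D).
\end{equation}

We next sum (\ref{zrec}) over the window. With $\hat{\bf R}=m^{-1}\sum_{n\in I}\x(n)\x^T(n)$,
\[
\z(n_0+m)=(1-\rho m)\z(n_0)+\rho m({\bf I}-\hat{\bf R}/\beta)\y(n_0)+{\bf t},
\]
\[
{\bf t}=\rho\sum_{n\in I}\big[\z(n_0)-\z(n)+\y(n)-\y(n_0)+\rr(n)\big]-\mu\sum_{n\in I}\x(n)\varepsilon'(n).
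\]
By (\ref{dual}), Lemma 2, (\ref{floor}) and (\ref{small}), $\|{\bf t}\|_*\le C\rho m(P/A+D)$. By (\ref{pe}), each principal submatrix of ${\bf I}-\hat{\bf R}/\beta$ of order $6K$ has its eigenvalues in $[0,1-1/\kappa]$. Hence
\[
\|({\bf I}-\hat{\bf R}/\beta)\y(n_0)\|_*\le(1-1/\kappa)\|\y(n_0)\|\le(1-1/\kappa+4/A)\|\z(n_0)\|_*+CD,
\]
where the last step uses (\ref{static}). Together with (\ref{P}), this gives
\[
\|\z(n_0+m)\|_*\le\Big(1-\frac{\rho m}\kappa+\frac{C\rho m}A\Big)\|\z(n_0)\|_*+C\rho mD .
\]
For large $C_0$, the factor is at most $1-\rho m/(2\kappa)=1-\mu\alpha m/2$. Iterating from $n_1$,
\[
\|\z(n_1+jm)\|_*\le e^{-\mu\alpha jm/2}\|\z(n_1)\|_*+C\kappa D .
\]
Since $\mu\alpha m\le1$, (\ref{P}) extends this bound to the intermediate times, up to a constant factor. Finally, on the window starting at $n$, we have $\|\w(n)-\w_S(n)\|=\|\y(n)+\rr(n)\|\le CP$ and $Q\le CP$. One more use of (\ref{P}) proves (\ref{main}).
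\end{proof}

As $\uu(n_1)$ is arbitrary, the theorem applies afresh after any abrupt change of the system, or after any period of poor excitation. We now apply it to arbitrary noise and to independent noise. In both cases, $S$ is the support of a $k$-sparse $\wo$, and the support-aware filter starts at $\w_S(0)=\wo$.

\begin{corollary}
Assume (\ref{pe}) and (\ref{cond}), and let $\lambda_0=0$. For every noise sequence, every $\uu(0)$ and $n\le N-m$,
\[
\|\w(n)-\wo\|+\frac{\rms_{[n,n+m)}(e)}{\sqrt\beta}\le Ce^{-\mu\alpha n/2}\|\uu(0)-\wo\|+\frac{C\kappa}{\sqrt\beta}\sup_I\rms_I(v).
\]
\end{corollary}
\begin{proof}
Take $b=v$. Then $\w_S(n)=\wo$, $e_S=0$ and $\zeta=0$.
\end{proof}

At the largest permitted step size, the time constant $2/(\mu\alpha)$ is $O(\kappa^2m\log(2m))$. It depends on $L$ only through the excitation parameters.

\begin{corollary}
Assume (\ref{pe}) and (\ref{cond}) for a fixed input, with $N<\infty$ and $b=0$. Suppose that $|x(n)|\le X$ and $\mu X^2m\log_2^2(2m)\le1$. Let the $v(n)$ be independent, with $E\,e^{sv(n)}\le e^{s^2\sigma^2/2}$ for all real $s$. Then
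\begin{equation}\label{oracle}
E\,\w_S(n)=\wo,\qquad E\|\w_S(n)-\wo\|^2\le\frac{\mu k\sigma^2}{2-\rho m}.
\end{equation}
For $0<\eta<1$, put $\nu=C_1\sigma\sqrt{\mu\log(LN/\eta)}$, where $C_1$ is a large absolute constant. With probability at least $1-\eta$, the following hold for all $\uu(0)$ and $n\le N-m$.

(a) If $\lambda_0=0$, then
\[
\|\w(n)-\wo\|\le Ce^{-\mu\alpha n/2}\|\uu(0)-\wo\|+C\kappa\sqrt K\,\nu .
\]

(b) If $\lambda_0\ge A\nu$, and $k_1$ active taps have magnitude below $2A\lambda_0$, then
\[
\|\w(n)-\w_S(n)\|\le Ce^{-\mu\alpha n/2}\|\uu(0)-\wo\|+C\kappa\lambda_0\big(\sqrt{k_1}+\rho_gL\big).
\]
\end{corollary}
\begin{proof}
The sequences $\w_S-\wo$, $e_S$ and $\pp$ are linear in $v$. By (\ref{pe}) with ${\bf a}=\x_S(n)$, we have $\mu\|\x_S(n)\|^2\le\rho m\le1/4$.

Fix $n$ and $i\in S$. Let ${\bf a}(n)$ be the $i$-th coordinate vector, and let ${\bf a}(t)=({\bf I}-\mu\x_S(t)\x_S^T(t)){\bf a}(t+1)$ for $t<n$. Then $w_{S,i}(n)-w_{opt,i}=\sum_{t<n}\mu\x_S^T(t){\bf a}(t+1)v(t)$, and
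\[
\|{\bf a}(t+1)\|^2-\|{\bf a}(t)\|^2\ge\mu(2-\rho m)\big(\x_S^T(t){\bf a}(t+1)\big)^2 .
\]
Thus the squared coefficients of $v$ sum to at most $\mu/(2-\rho m)$. This proves (\ref{oracle}), and shows that this entry is sub-Gaussian with parameter $\sigma\sqrt\mu$.

Put $e_a=e_S-v$. Expanding one LMS step gives the energy inequality of \cite{HSK},
\[
\|\w_S(t+1)-\wo\|^2\le\|\w_S(t)-\wo\|^2+\mu[v(t)^2-e_a(t)^2].
\]
So the map $v\mapsto e_S$ has $l_2$ gain at most $2$. Any sum $\sum_tc(t)e_S(t)$ with fixed coefficients is therefore sub-Gaussian with parameter $2\sigma\|c\|$. For an entry of $\pp(n)$, grouping the times into windows gives $\|c\|^2\le C\mu^2\beta/\rho=C\mu$. For an entry of $\mu\sum_{t\in J}\x(t)e_S(t)$, we have $\|c\|^2\le\mu^2X^2|J|$.

Let $\Lambda=\log(LN/\eta)$. By a union bound over all taps, times and intervals, with probability at least $1-\eta$,
\[
\|\uu_S(n)-\wo\|_\infty\le C\sigma\sqrt{\mu\Lambda},\qquad
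\Big\|\mu\sum_{t\in J}\x(t)e_S(t)\Big\|_\infty\le C\sigma\mu X\sqrt{|J|\Lambda}.
\]
Since $\Delta_J\uu_S=\sum_{t\in J}[\mu\x(t)e_S(t)-\rho\pp(t)]$, it follows that
\[
V_I^\infty(\uu_S)\le C\sigma\sqrt{\mu\Lambda}\,\big(X\sqrt{\mu m}+\rho m\big)\log_2(2m)\le C\sigma\sqrt{\mu\Lambda}.
\]
For large $C_1$, we conclude that
\begin{equation}\label{event}
\zeta\le\nu,\qquad\max_{n\le N}\|\uu_S(n)-\wo\|_\infty\le\nu .
\end{equation}
In case (a), $D\le\sqrt K\nu$ and $\|\w_S-\wo\|\le\sqrt k\nu$. In case (b), $\zeta\le\lambda_0/A$ and $k_0\le k_1$. Theorem 1 completes the proof.
\end{proof}

Part (a) does not require the noise level. For $K=O(k)$, bounded $\kappa$ and $N/\eta$ polynomial in $L$, its squared error floor is $O(\mu\sigma^2k\log L)$. Part (b) confines the factor $\log L$ to the weak taps and the gain floor. When $k_1=\rho_g=0$, the difference between the two filters has no error floor at all.

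\subsection{Convergence on a Random Tapped Delay Line}
Let $x(n)=\sum_{j\ge0}\phi_j\xi(n-j)$ for all integers $n$. Here the $\xi(n)$ are i.i.d. and sub-Gaussian, with mean zero and variance one. We assume that $\|\phi\|_1<\infty$ and that the power spectrum of $x$ lies in $[s_-,s_+]$, with $s_->0$. This includes white and stable autoregressive inputs, driven by Gaussian or binary noise.

Fix $q\ge1$. In this subsection, $C$ denotes a sufficiently large and $c$ a sufficiently small positive constant, depending only on $\phi$, the law of $\xi$ and $q$.

\begin{theorem}
Let $Ck\le K\le L/6$, $\rho=2s_+\mu$ and $m=\lceil CK\log^2K\log^2L\rceil$.

(a) Let $v=0$, $\lambda_0=0$ and $\mu\le c/(m\log m)$. With probability at least $1-L^{-q}$, for all $k$-sparse $\wo$, all $\uu(0)$ and all $n\le L^q$,
\[
\|\w(n)-\wo\|+\rms_{[n,n+m)}(e)\le Ce^{-\mu s_-n/4}\|\uu(0)-\wo\| .
\]

(b) Let $v$ be as in Corollary 2 and independent of $x$. Let $\rho_g=0$, $\mu\le c/(m\log^2m\log L)$ and $\lambda_0\ge C\sigma\sqrt{\mu\log L}$. Fix a $k$-sparse $\wo$ whose active taps have magnitude at least $C\lambda_0$. With probability at least $1-L^{-q}$, for all $\uu(0)$ and all $n\le L^q$,
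\[
\|\w(n)-\w_S(n)\|+\rms_{[n,n+m)}(e-e_S)\le Ce^{-\mu s_-n/4}\|\uu(0)-\wo\|,
\]
where $\w_S$ is the support-aware LMS filter started at $\wo$ and driven by the same data.

For $K=O(k)$ and the largest permitted $\mu$, the time constant is $O(k\log^5L)$ in (a) and $O(k\log^7L)$ in (b).
\end{theorem}
\begin{proof}
We use \cite[Theorem 4.1]{KMR}. Take any $m$ fixed rows of the $M\times M$ circulant matrix generated by independent copies of $\xi$, and divide them by $\sqrt m$. If
\[
m\ge C\delta^{-2}s\max\{\log^2s\log^2M,\ \log(1/\eta)\},
\]
then, with probability at least $1-\eta$, every principal submatrix of order $s$ of the resulting $M\times M$ Gram matrix is within $\delta$ of the identity in operator norm.

Fix a window $I$, and let $\boldsymbol\xi(n)=[\xi(n),\ldots,\xi(n-L+1)]^T$. For $j,j'\ge0$, define
\[
H_{jj'}=\sup_{\bf a}\Big|{\bf a}^T({\bf B}_{jj'}-E{\bf B}_{jj'}){\bf a}\Big|,\qquad
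{\bf B}_{jj'}=\frac1m\sum_{n\in I}\boldsymbol\xi(n-j)\boldsymbol\xi^T(n-j'),
\]
where ${\bf a}$ ranges over the $6K$-sparse unit vectors. If $|j-j'|\le L+m$, both regressor matrices lie in one $m\times(2L+m)$ Toeplitz matrix. This embeds in a circulant matrix of order $M=2L+2m$. The two shifted copies of ${\bf a}$ occupy at most $s=12K$ columns. If $|j-j'|>L+m$, the two regressor matrices are independent, and $H_{jj'}$ has the same law as for $|j-j'|=L+m$.

Take $\delta=s_-/(4\|\phi\|_1^2)$ and $\eta=L^{-2q'}$, with $q'$ a large constant. The cited theorem gives $\Pr(H_{jj'}>\delta)\le L^{-2q'}$. Bounding $H_{jj'}$ by the sum of the magnitudes of the matrix entries gives $EH_{jj'}^2\le CL^4$. Hence $E(H_{jj'}-\delta)_+\le CL^{2-q'}$.

Let ${\bf R}=E\,\x(n)\x^T(n)$. For all $6K$-sparse unit vectors ${\bf a}$,
\[
|{\bf a}^T(\hat{\bf R}-{\bf R}){\bf a}|\le\frac{s_-}4+\sum_{j,j'}|\phi_j\phi_{j'}|(H_{jj'}-\delta)_+ .
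\]
By Markov's inequality, the right side exceeds $s_-/2$ with probability at most $CL^{2-q'}$. The eigenvalues of ${\bf R}$ lie in $[s_-,s_+]$. Take $N=\lceil L^q\rceil+m$, which is polynomial in $L$, and apply a union bound over the windows. For large $q'$, (\ref{pe}) holds with $\alpha=s_-/2$ and $\beta=2s_+$, except with probability $L^{-q}/3$. Part (a) now follows from Corollary 1.

Each $x(n)$ is sub-Gaussian. So all input samples in use are bounded by $X=C\sqrt{\log L}$, except with probability $L^{-q}/3$. Condition on an input with both properties, and take $\eta=L^{-q}/3$ in Corollary 2. On the event (\ref{event}), $D=0$, and (\ref{main}) gives part (b).
\end{proof}

To bound expectations for all time, we must limit the effect of rare, poorly exciting stretches of input. We add a safeguard: whenever $\|\uu(n)\|_*$ exceeds a constant $B$, the state is reset to zero before $\w(n)$ is formed.

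\begin{corollary}
Assume the conditions of Theorem 2(b), with suitably adjusted constants. Suppose that $\|\wo\|\le1$, $\sigma\le1$ and $\mu\ge L^{-q}$. Use the safeguard with a suitable absolute constant $B$. Then, for every $n\ge C\mu^{-1}\log L$,
\[
\|E\,\w(n)-\wo\|\le L^{-q},\qquad E\|\w(n)-\wo\|^2\le\frac{\mu k\sigma^2}{2-\rho m}+L^{-q},
\]
where $\rho m=O(1/\log L)$.
\end{corollary}
\begin{proof}
Let $N_0=\lceil C\mu^{-1}\log L\rceil$, and start the support-aware filter at $\wo$ at time $n-N_0$. By stationarity, the proof of Theorem 2(b) applies from that time, with $q$ replaced by a large constant $q'$. Call its event, of probability at least $1-L^{-q'}$, good. On it, $D=0$ and $\|\uu_S\|_*\le1+\sqrt{3K}\nu\le2$.

Let $C_2$ be the constant in (\ref{main}), and take $B=2C_2+3$. On the good event, $\|\z\|_*\le2$ just after a reset. By (\ref{main}), $\|\uu\|_*\le2C_2+2<B$ from then on, so there is no second reset. At time $n-N_0$, $\|\z\|_*\le B+2$. If there is no reset in the first $N_0/2$ steps, (\ref{main}) gives $\|\uu\|_*\le3$ afterward, so there is none later. In either case, the last $N_0/2$ steps contain no reset, and $\|\w(n)-\w_S(n)\|\le L^{-q'}$.

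Let ${\bf h}$ equal $\w_S(n)-\wo$ when the input has the two properties used in Theorem 2, and zero otherwise. By Corollary 2 and its proof, $E{\bf h}={\bf 0}$, $E\|{\bf h}\|^2\le\mu k\sigma^2/(2-\rho m)$ and $E\|{\bf h}\|^4\le C$. Since $\rho_g=0$, we always have $\|\w(n)\|\le\|\uu(n)\|_*\le B$. Using the Cauchy--Schwarz inequality off the good event, we get $E\|\w(n)-\wo-{\bf h}\|^2\le CL^{-q'/2}$. Both claims follow for large $q'$.
\end{proof}

The leading term $\mu k\sigma^2/2$ is the familiar small step size deviation of an LMS filter with $k$ taps. Neither $K$ nor $L$ enters it, and there is no counterpart of the bias of order $\rho/\mu$ predicted in \cite{DC} for (\ref{za}).

\section{Comparison with Existing Algorithms}
We now show that the usual proportionate and zero attracting algorithms cannot have a comparable transient. Let $v=0$, and let the input be any sequence of values $\pm1$. Put ${\bf h}(n)=\wo-\w(n)$, and measure the transient by
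\[
\mathcal T=\frac1{\|{\bf h}(0)\|}\sum_{n=0}^{L-1}\big(\|{\bf h}(n)\|+|e(n)|\big).
\]

For reference, take an i.i.d. symmetric binary input and apply Theorem 2(a), with $k=2$, constant $K$ and the largest permitted $\mu$. With high probability, the proposed filter then has two properties.
\begin{itemize}
\item For all $2$-sparse $\wo$ and $\w(0)=\uu(0)$, it has $\mathcal T=O(\log^2L\log\log L)$.
\item For $\rho_g=1/L$, $\|\wo\|\le1$ and any state with $\|\w(0)\|\le2$, its error falls below $1/2$ within $O(\log^3L\log\log L)$ samples. This holds because $\|\uu(0)\|\le2L$.
\end{itemize}

\begin{theorem}
Let $L\ge2$. The following hold for every binary input. The step sizes and attractors may be chosen in any way at each step, even with knowledge of $\wo$.

(a) \emph{No attractor.} Suppose that the filter leaves $\w$ unchanged whenever $e(n)=0$. For every $\wo$, there is an initial vector, depending on the input, such that $\|{\bf h}(n)\|=1$ for all $n<L$.

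(b) \emph{Uniform gain.} Suppose that $w_i(n+1)=\psi_n\big(w_i(n)+\mu(n)x(n-i)e(n)\big)$, where $\psi_n$ is odd and $1$-Lipschitz, and $\mu(n)$ is unrestricted. If $\w(0)={\bf 0}$ and $\wo$ is a coordinate vector, then $\mathcal T\ge\sqrt{L-1}/4$.

(c) \emph{Continuous gain rule.} Suppose that each step is the PNLMS update in (\ref{za}), with $0\le\mu(n)\le2$ and $\delta_P\ge0$, followed by an attractor that increases no tap magnitude. Let $\G(n)=\G(\w(n))$ be nonnegative and diagonal with unit trace, and let $\G(\cdot)$ be continuous at $\w^0=[1,0,\ldots,0]^T$. Then there is a $2$-sparse $\wo$ for which $\w(0)=\w^0$ gives $\mathcal T\ge(L-1)/8$.
\end{theorem}
\begin{proof}
(a) Choose a unit vector ${\bf h}(0)$ orthogonal to $\x(0),\ldots,\x(L-2)$.

In (b) and (c), we may assume that $\|{\bf h}(n')\|<\|{\bf h}(0)\|/2$ for some $n'<L$, since otherwise $\mathcal T\ge L/2$.

(b) Put $a_n=|\psi_n(\mu(n)e(n))|$. Since $\psi_n$ is odd and $1$-Lipschitz, every tap satisfies $\big||w_i(n+1)|-a_n\big|\le|w_i(n)|$. On the $L-1$ inactive taps, this gives $a_n\sqrt{L-1}\le\|{\bf h}(n)\|+\|{\bf h}(n+1)\|$. On the active tap $j$, it gives
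\[
\frac12<|w_j(n')|\le\sum_{n<n'}a_n\le\frac{2\mathcal T}{\sqrt{L-1}} .
\]

(c) Choose $i\ne0$ with $g_i(\w^0)\le1/(L-1)$. Choose $r>0$ such that $g_i(\w)\le2/(L-1)$ whenever $\|\w-\w^0\|\le r$. Obtain $\wo$ from $\w^0$ by setting tap $i$ to $\delta=r/(L+1)$. If $\|\w(n)-\w^0\|>r$ for some $n<L$, then $\|{\bf h}(n)\|\ge L\delta$, and so $\mathcal T\ge L$. Otherwise, since $\x^T\G\x=1$,
\[
\frac\delta2<|w_i(n')|\le\frac4{L-1}\sum_{n<n'}|e(n)|\le\frac{4\delta\,\mathcal T}{L-1}. \qedhere
\]
\end{proof}

Part (c) covers the gain rules of PNLMS, IPNLMS and MPNLMS, combined with any shrinkage. Its conclusion also holds for the literal recursion (\ref{za}) with $\rho>0$ and $\mu\le2$, whose attractor can overshoot zero. In the same example, that recursion has $\|{\bf h}(1)\|\ge\rho-2\delta$, so $\mathcal T\to\infty$ as $\delta\to0$. Thus adding an attractor to a continuous gain rule does not remove the slow phase in the worst case. The proposed algorithm avoids this bound through the adaptive level (\ref{lam}) and the gain factor in (\ref{wform}).

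\end{document}
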